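# Floquet Theory by Feedback: Reducibility and Robust Orbital Stabilization Beyond Periodic Motions

Claude

*Autonomous unpublished manuscript*

**Abstract**—The assignment of Floquet–Lyapunov factorizations by time-invariant feedback is studied for motions which need not be periodic. The coefficients of a linear control system are functions on a compact, connected invariant set of a smooth flow, and the gain and the change of coordinates must be functions on the same set. For quasi-periodic coefficients with at least two independent frequencies, we prove that the closed loop can be reduced to every prescribed constant matrix if, and only if, the system is controllable. No Diophantine or smallness condition is needed. The same equivalence holds on every such set without equilibria, chaotic sets included, if the data are real analytic and the dimension of the linear system is not two. Hyperbolic equilibria add only an algebraic condition, while a counterexample shows that dimension two must be excluded in general. For nonlinear systems, we consider invariant manifolds which meet the corresponding assumptions and whose transverse input matrix can be completed to a nonsingular one. We obtain local sliding manifolds on which the transverse dynamics are exactly a prescribed stable linear time-invariant system, despite bounded matched disturbances.

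## 1 Introduction

A *Floquet–Lyapunov (FL) transformation* turns the linearization along a motion into a system with constant coefficients. For periodic motions such a transformation always exists, possibly with doubled period. This makes eigenvalues and invariant subspaces available for the design of orbitally stabilizing feedback.

Sætre, Shiriaev, Freidovich, Gusev and Fridman [1] used this to make such feedback robust. They construct a sliding manifold from an invariant subspace of the Floquet matrix of a nominal closed loop. Their method needs a real factorization of minimal period, and an invariant subspace which is everywhere transversal to the inputs. The latter is a real restriction: only the slowest of three candidate subspaces qualifies in their example, and transversality fails twice per period in the recent application [2]. They also propose an extension to non-periodic motions, on the condition that the transverse linearization is reducible.

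Reducibility, however, is far from automatic. It can fail for quasi-periodic systems, and the classical positive results need arithmetic conditions on the frequencies together with smallness or spectral assumptions [3, 4]. On a chaotic set, it forces all periodic orbits to have the same Lyapunov exponents.

But the system to be reduced in [1] is a *closed* loop. This leads to the question of this paper: can reducibility, and the reduced matrix itself, be imposed by time-invariant feedback?

Controllability is known to permit spectrum assignment at an equilibrium [5] and along a periodic orbit [6]. Over general compact flows, Riccati methods give stabilizing gains which are functions of the point on the motion [7], but they do not give a reduction. For general time-varying systems there is an extensive theory of assigning Lyapunov invariants, including reduction by feedback [8, 9, 10]. The gains in those reduction results are bounded functions of time, built interval by interval along one trajectory. A time-invariant controller needs more, since its gain must be nearly the same whenever the motion returns to nearly the same point. Requiring continuity can create topological obstructions, as it does for parameter-dependent time-invariant systems [11].

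The main contribution of this paper is a Floquet theorem under feedback (Theorems 1 and 2). Under the assumptions of Section 2.1, and in any dimension other than two, the only obstructions are algebraic ones at the equilibria. For quasi-periodic systems, controllability alone allows every constant matrix to be assigned, in every dimension. To our knowledge, even this special case is new. Theorem 3 carries these results over to nonlinear systems, without any linearization error.

**Notation.** $I$ is the identity matrix, and $[a;b]$ denotes vertical concatenation. Smooth means $\mathcal C^\infty$. A function is smooth, or (real) analytic, on a compact set if it is so in a neighbourhood of it. We write $\mathcal P$ for the set of real square matrices $G$ with $G+G^{\mathsf T}\succ0$. This set is invariant under orthogonal conjugation, and its elements have positive leading principal minors. Lastly, $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and $R_\vartheta=e^{\vartheta J}$.

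## 2 Problem Formulation and Outline of the Solution

### 2.1 Problem formulation

We study the system
$$\dot x=f(x)+g(x)\big(u+\Delta(x,t)\big),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad \|\Delta\|\le\Delta_M, \tag{1}$$
where $n\ge2$ and $f,g$ are smooth. The desired *motion* is a compact, connected set $\mathcal M$ which is invariant under the flow $\phi_t$ of $f$. Only a neighbourhood of $\mathcal M$ matters, so we take $f$ to have compact support.

Linearizations along $\mathcal M$ have the form
$$\dot y=A(\phi_tx)\,y+B(\phi_tx)\,u,\qquad x\in\mathcal M,\quad y\in\mathbb R^\nu, \tag{2}$$
with $A$ and $B$ continuous on $\mathcal M$. The rank of $B$ may vary. Let $\Psi_A(x,t)$ be the state-transition matrix of (2) from time $0$ to time $t$ when $u=0$. For a function $L$ on $\mathcal M$, put $\dot L(x):=\frac{d}{dt}L(\phi_tx)|_{t=0}$.

**Definition 1.** An *FL transformation* is a real, nonsingular matrix function $L$ on $\mathcal M$ such that $L$ and $\dot L$ are continuous. We write $A\sim F$ if $\dot L=AL-LF$ for such an $L$. A continuous $F:\mathcal M\to\mathbb R^{\nu\times\nu}$ is *assignable* if $A+BK\sim F$ for some continuous $K:\mathcal M\to\mathbb R^{m\times\nu}$, that is,
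$$\dot L=(A+BK)L-LF. \tag{3}$$

For constant $F$, equation (3) is the FL factorization
$$\Psi_{A+BK}(x,t)=L(\phi_tx)\,e^{Ft}\,L^{-1}(x).$$
As $L$ is a function on $\mathcal M$, no period doubling is involved.

**Problem 1.** Determine which $F$ are assignable.

**Problem 2.** Find a time-invariant switching function for (1) such that, in sliding mode, the remaining transverse dynamics are a prescribed stable linear time-invariant system.

Define
$$Q(x,t):=\Psi_A^{-1}(x,t)B(\phi_tx),\qquad \Gamma(x,\tau):=\int_0^\tau Q(x,t)Q^{\mathsf T}(x,t)\,dt .$$
The pair $(A,B)$ is *$\tau$-controllable* if $\Gamma(x,\tau)\succ0$ for all $x\in\mathcal M$, and *controllable* if this holds for some $\tau>0$. By compactness, it is equivalent to let $\tau$ depend on $x$. We will refer to two assumptions.

- **A1.** The set $Z$ of equilibria in $\mathcal M$ is finite, and some neighbourhood of $Z$ contains no entire orbit of $\mathcal M\setminus Z$.
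- **A2.** The pair $(A,B)$ is controllable. If $\mathcal M$ contains a nonconstant periodic orbit, then the pair is $\tau$-controllable for every $\tau>0$.

A1 holds if there are no equilibria, or if all of them are hyperbolic. It also holds for a point-to-point maneuver [12], that is, a heteroclinic orbit with its end points. If $f,A,B$ are analytic, then so is $t\mapsto Q(x,t)$, and A2 is just controllability.

**Remark 1.** Assignments can be composed. Suppose $(K,L)$ assigns $F$ to $(A,B)$, and $(K',L')$ assigns $F'$ to $(F,L^{-1}B)$. Then $(K+K'L^{-1},LL')$ assigns $F'$ to $(A,B)$. Feedback and changes of coordinates preserve $\tau$-controllability, so we may always replace $(A,B)$ by $(F,L^{-1}B)$.

### 2.2 Outline of the solution

We solve Problem 1 in three steps.

1. *Preparation.* Choose disjoint flow tubes which meet every nonconstant orbit. In each tube, apply a preliminary gain which allows the transition matrix to be changed later by any product of $N$ matrices from $\mathcal P$.
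2. *Concentration.* Use an FL transformation to move the whole difference between $F$ and the prepared system into the tubes.
3. *Correction.* Factorize the mismatch in each tube, and remove it without changing the gain on the boundary of the tube.

The difficulty is that the preliminary gain contributes to the mismatch. Hence $N$ must be fixed before the mismatch is known. A theorem of Vaserstein [13] provides such an $N$ whenever $\nu\ne2$.

**Outline.** Section 3 constructs the preliminary gain. Section 4 contains the main result, and Section 5 treats Problem 2. Section 6 gives examples. Auxiliary lemmas are collected in Appendix A, and the statements of Sections 4 and 5 are proved in Appendix B.

## 3 Assigning Transition Matrices on a Finite Interval

Extend $A$ and $B$ continuously to $\mathbb R^n$. For a gain $\kappa(x,t)$, let $\Psi^\kappa(x,t)$ be the transition matrix of (2) with $u=\kappa(x,t)y$.

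**Lemma 1.** Let $(A,B)$ be $\tau$-controllable, let $N\ge1$, and put $T=2N\tau$. Every $x_0\in\mathcal M$ has a compact neighbourhood $V\subset\mathbb R^n$, and a continuous gain $\kappa_0$ on $V\times[0,T]$, with the following property. For every compact $S\subset V$ and all continuous $G_1,\dots,G_N:S\to\mathcal P$, there is a continuous gain $\kappa$ on $S\times[0,T]$ such that
$$\Psi^\kappa(x,T)=\Psi^{\kappa_0}(x,T)\,G_N(x)\cdots G_1(x).$$
Both gains vanish at $t=0$ and $t=T$. Moreover, $\kappa(x,\cdot)=\kappa_0(x,\cdot)$ whenever $G_j(x)=I$ for all $j$.

The use of leading principal minors in the first half of the proof is adapted from Makarov and Popova [9].

*Proof.* We have $\Psi^\kappa=\Psi_AY$, where $\dot Y=Q\kappa\Psi_AY$. Say that $\kappa$ *produces* $G$ on $[a,b]$ if it vanishes at $a$ and $b$, and the solution with $Y(a)=I$ satisfies $Y(b)=G$.

*One interval.* Let $b-a=\tau$. The columns of $Q(x_0,t)$, $t\in[a,b]$, span $\mathbb R^\nu$. By continuity, there are times $a<t_1<\dots<t_\nu<b$ and vectors $v_i\in\mathbb R^m$ such that
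$$W(x):=[Q(x,t_1)v_1,\dots,Q(x,t_\nu)v_\nu]$$
is nonsingular on a compact neighbourhood of $x_0$. Let $P(x)$ be continuous on a compact subset of this neighbourhood, with positive leading principal minors $p_1,\dots,p_\nu$, and put $p_0=1$. We claim that $G=WPW^{-1}$ is produced by a continuous gain which vanishes wherever $P=I$.

Let $\delta_i\ge0$ be continuous, with unit integral and support in $[t_i-\epsilon,t_i+\epsilon]$. Put
$$D(t):=[v_1\delta_1(t),\dots,v_\nu\delta_\nu(t)],\qquad W_\epsilon(x,t):=\int_a^tQ(x,s)D(s)\,ds,\qquad \Theta(t):=\operatorname{diag}\Big(\int_a^t\delta_i\Big).$$
Then $W_\epsilon-W\Theta\to0$ uniformly as $\epsilon\to0$. For small $\epsilon$ we may therefore define
$$Y(x,t):=I+W_\epsilon(x,t)\,W_\epsilon^{-1}(x,b)\,(G(x)-I).$$
It satisfies $Y(a)=I$, $Y(b)=G$ and $\dot Y=QU$, where $U=DW_\epsilon^{-1}(x,b)(G-I)$.

Moreover, $Y-W[I+\Theta(P-I)]W^{-1}\to0$ uniformly. At each time, $\Theta=\operatorname{diag}(1,\dots,1,\vartheta,0,\dots,0)$ with $\vartheta\in[0,1]$ in some position $i$. Hence
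$$\det[I+\Theta(P-I)]=(1-\vartheta)p_{i-1}+\vartheta p_i,$$
which has a positive lower bound independent of $\epsilon$. Thus $Y$ is nonsingular for small $\epsilon$, and $\kappa=UY^{-1}\Psi_A^{-1}$ proves the claim.

*Aligning the intervals.* Divide $[0,T]$ into consecutive intervals $\mathcal I_1',\mathcal I_1,\dots,\mathcal I_N',\mathcal I_N$ of length $\tau$. Let $W_j'$ and $W_j$ be the associated matrices, all nonsingular on a common neighbourhood $V$. Starting from $Y_0=I$, factorize
$$W_j^{-1}W_j'=O'T',\qquad (W_j')^{-1}Y_{j-1}=T''O'',$$
where $O',O''$ are orthogonal and $T',T''$ are upper triangular with positive diagonals. These factors are unique and continuous in $x$. Put
$$C_j:=W_j'(T''T')^{-1}(W_j')^{-1},\qquad Y_j:=C_jY_{j-1}.$$
Then $O_j:=W_j^{-1}Y_j=O'O''$ is orthogonal. By the claim, there is a gain $\kappa_0$ which produces $C_j$ on each $\mathcal I_j'$ and is zero on each $\mathcal I_j$. It gives $\Psi^{\kappa_0}(x,T)=\Psi_A(x,T)Y_N$.

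Given $G_1,\dots,G_N$, keep $\kappa=\kappa_0$ on the intervals $\mathcal I_j'$. On $\mathcal I_j$, use the claim to produce
$$Y_jG_jY_j^{-1}=W_j\,(O_jG_jO_j^{\mathsf T})\,W_j^{-1},$$
which is possible because $O_jG_jO_j^{\mathsf T}\in\mathcal P$. By induction, the solution with $Y(0)=I$ equals $Y_jG_j\cdots G_1$ at the end of $\mathcal I_j$. ∎

## 4 Floquet–Lyapunov Transformations by Feedback

### 4.1 Preliminaries: The absence of small divisors

Without control, the linear equation underlying reducibility suffers from small divisors. With control, it has a bounded solution operator. Below, $\|\cdot\|_\infty$ is the supremum norm on $\mathcal M$.

**Lemma 2.** Let $(A,B)$ be controllable, and let $F$ and $H$ be continuous on $\mathcal M$, of sizes $r\times r$ and $\nu\times r$. Then there are continuous $X$ and $U$ such that
$$\dot X=AX-XF+BU+H,\qquad \|X\|_\infty\le C\|H\|_\infty. \tag{4}$$
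The constant $C$ depends only on the system (2) and on an upper bound for $\|F\|_\infty$. If $f,A,B,F,H$ are smooth (resp. analytic), then so are $X$ and $U$.

*Proof.* See Appendix B.1.

**Lemma 3.** Let $(A,B)$ be controllable and let $F$ be assignable.

(a) Every continuous $F'$ with $\|F'-F\|_\infty$ small enough is assignable.

(b) If $f,A,B,F$ are smooth (resp. analytic), then $K$ and $L$ in (3) can be taken smooth (resp. analytic).

Conversely, any pair to which two different real multiples of $I$ are assignable is controllable.

*Proof.* See Appendix B.2.

### 4.2 Main result: A Floquet theorem under feedback

**Theorem 1.** Suppose that A1 and A2 hold and that $\nu\ne2$. A continuous $F:\mathcal M\to\mathbb R^{\nu\times\nu}$ is assignable if, and only if, there are real matrices $K_z$ and $L_z$, $z\in Z$, such that
$$\big(A(z)+B(z)K_z\big)L_z=L_zF(z), \tag{5}$$
with the determinants $\det L_z$ nonzero and all of the same sign. In particular, every $F$ is assignable if $\mathcal M$ contains no equilibria.

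If $f,A,B,F$ are smooth (resp. analytic), then $K$ and $L$ can be taken smooth (resp. analytic).

*Proof.* See Appendix B.3.

**Remark 2.** Condition (5) always holds if $F$ is constant with distinct real eigenvalues. Indeed, $(A(z),B(z))$ is a controllable constant pair, so pole placement [5] gives $K_z$ and $L_z$. Reversing one eigenvector changes the sign of $\det L_z$.

Together with the converse in Lemma 3, Theorem 1 gives the following.

**Corollary 1.** Let $f,A,B$ be analytic, let $\mathcal M$ contain no equilibria, and let $\nu\ne2$. Then the following are equivalent:

1. the pair $(A,B)$ is controllable;
2. every constant matrix is assignable;
3. every continuous matrix function is assignable.

Nothing else is assumed about the dynamics on $\mathcal M$. Thus one gain assigns the same prescribed Lyapunov exponents to all orbits in $\mathcal M$, even if infinitely many of them are periodic.

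### 4.3 Quasi-periodic motions and the planar case

We call $\mathcal M$ a *quasi-periodic torus* if it is a smoothly embedded torus $\mathbb R^d/2\pi\mathbb Z^d$, $d\ge2$, on which the flow is $\dot\theta=\omega$ with rationally independent frequencies. Every system with coefficients $A(\theta+\omega t)$ and $B(\theta+\omega t)$ is of this kind, as the torus can be placed in $\mathbb R^{2d}$.

**Theorem 2.** Let $\nu\ge1$ be arbitrary. On a quasi-periodic torus, every constant matrix is assignable if, and only if, $(A,B)$ is controllable. On a periodic orbit, every constant matrix is assignable if A2 holds. In both cases, $K$ and $L$ can be taken smooth (resp. analytic) if $f,A,B$ are.

*Proof.* See Appendix B.4.

For general motions, the restriction $\nu\ne2$ cannot be removed.

**Proposition 1.** On the torus with flow $\dot\theta=1$, $\dot\psi=0$, consider
$$\dot y=2i\cos(2\psi)\,y+\big(e^{i\theta}\cos\psi+\sin\psi\big)u,\qquad y\in\mathbb C\cong\mathbb R^2,\quad u\in\mathbb R.$$
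This analytic system satisfies A1 and A2, but no constant matrix is assignable to it.

*Proof.* See Appendix B.5.

**Remark 3.** For smooth data, the second sentence of A2 cannot simply be omitted either. Take $\nu=3$ and a constant $A$ for which $e^A$ is a cyclic permutation matrix. Let $B$ be $1$-periodic, with $B(t)=\delta(t)e^{At}e_1$ on $[0,1]$, where $\delta$ is a smooth bump supported in $(0,1)$. This pair is controllable. Every closed-loop monodromy matrix differs from $e^A$ by a matrix of rank at most one. Since $e^A-I$ has rank two, $F=0$ is not assignable.

## 5 Sliding Manifold Design for Nonlinear Systems

### 5.1 Preliminaries: Transverse coordinates

In this section, $\mathcal M$ is a smooth submanifold without boundary, of codimension $\nu\ge1$. *Transverse coordinates* are a smooth $\mathbb R^\nu$-valued function $x_\perp$ which vanishes on $\mathcal M$ and has rank $\nu$ there. We assume that they exist.

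Let $\theta=p(x)\in\mathcal M$ be a smooth projection onto $\mathcal M$. In the coordinates $(\theta,x_\perp)$, the unperturbed system reads
$$\dot\theta=a(\theta,x_\perp,u),\qquad \dot x_\perp=b(\theta,x_\perp,u),$$
with $a(\theta,0,0)=f(\theta)$ and $b(\theta,0,0)=0$. The *transverse linearization* is (2) with $A_\perp=\partial b/\partial x_\perp$ and $B_\perp=\partial b/\partial u$, evaluated at $(\theta,0,0)$.

We call $B_\perp$ *completable* if it forms the last $m$ columns of a continuous, nonsingular matrix function on $\mathcal M$. On a periodic orbit this just means full column rank, because orientable vector bundles over a circle are trivial.

**Definition 2.** A constant Hurwitz matrix $F\in\mathbb R^{r\times r}$ is *admissible* in each of the following cases:

1. $\mathcal M$ is a periodic orbit or a quasi-periodic torus;
2. $r\ne2$ and $\mathcal M$ contains no equilibria;
3. $r\ne2$, A1 holds, and $F$ has distinct real eigenvalues.

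### 5.2 Exactly linear transverse and sliding dynamics

**Theorem 3.** Suppose $(A_\perp,B_\perp)$ satisfies A2.

(a) Let $F$ be admissible and of size $\nu$. Then there are a smooth feedback $k$, vanishing on $\mathcal M$, and transverse coordinates $\zeta$, such that $\dot\zeta=F\zeta$ along all solutions of $\dot x=f(x)+g(x)k(x)$ near $\mathcal M$.

(b) Let $m<\nu$, let $B_\perp$ be completable, and let $F$ be admissible and of size $\nu-m$. Then there are transverse coordinates $[\zeta;\sigma]$, with $\sigma\in\mathbb R^m$, such that $\Lambda:=D\sigma\,g$ equals $I$ on $\mathcal M$ and the following holds. For any $\lambda>0$ and $\mu>\Delta_M$, take
$$u=k(x)-\mu\Lambda^{-1}\frac{\sigma}{\|\sigma\|},\qquad k:=-\Lambda^{-1}(D\sigma\,f+\lambda\sigma). \tag{6}$$
Every Filippov solution of (1), (6) which starts close enough to $\mathcal M$ reaches $\Sigma:=\{\sigma=0\}$ in finite time, stays there, and from then on satisfies
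$$\dot\zeta=F\zeta .$$
Moreover, $\mathcal M$ is locally exponentially stable, uniformly in $\Delta$.

*Proof.* See Appendix B.6.

Completability is necessary for the conclusion of (b), since in the coordinates $[\zeta;\sigma]$ the matrix $B_\perp$ is completed by $[I;0]$. No nonresonance condition is imposed on $F$. The conditions for transverse feedback linearization [14] are not needed either, as the input matrix is allowed to remain state dependent.

**Remark 4.** The nominal feedback $k$ in (6) meets both requirements of [1] when $\lambda$ is large. Its transverse linearization has the form $\dot\zeta=F\zeta+C(\theta)\sigma$, $\dot\sigma=-\lambda\sigma$. Replacing $\zeta$ by $\zeta+X\sigma$, with
$$X=\int_0^\infty e^{-(F+\lambda I)t}\,C\circ\phi_t\,dt,$$
reduces it to $\operatorname{diag}(F,-\lambda I)$. The subspace $\sigma=0$ is invariant and transversal to the inputs. Note that the nominal feedback is designed here, whereas it is given in [1].

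## 6 Case Study: Pendulums on a Cart

### 6.1 Upright oscillations of one pendulum

Let $x_c$ be the position of the cart, $q$ the angle from the upright position, and $\mathrm g$ the gravitational acceleration. The passive equation of the model in [1] is $\ddot q+\ddot x_c\cos q-\mathrm g\sin q=0$. Put
$$y=x_c+\tfrac32\sin q,\qquad E=\tfrac12\big(1-\tfrac32\cos^2q\big)\dot q^2+\mathrm g\cos q .$$
The target orbit $q_\star(t)$ in [1] has transverse coordinates $[y;\dot y;E-E_\star]$. After the partial feedback linearization used there,
$$\ddot y=u,\qquad \dot E=-\dot q\cos q\;u .$$
Hence $Q(t)=[-t;\,1;\,-\beta(t)]$, where $\beta=\frac{d}{dt}\sin q_\star$ is analytic, periodic and nonconstant. The entries of $Q$ are linearly independent on every interval, so A2 holds. The matrix $B_\perp=[0;1;-\beta]$ is completable.

By Theorem 3(b), every Hurwitz $2\times2$ matrix is realized exactly as sliding dynamics. Yet the orbit is not transversely feedback linearizable, since $\det[Q,\dot Q,\ddot Q]=-\ddot\beta$ has zeros.

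### 6.2 Quasi-periodic oscillations of several pendulums

Now let one cart with $\ddot x_c=u$ carry $d\ge2$ pendulums of lengths $l_i$. The quantities $E_i=\frac12l_i\dot q_i^2+\mathrm g\cos q_i$ satisfy $\dot E_i=-\dot q_i\cos q_i\,u$. Choose levels $E_i^\star$ of free oscillations with rationally independent frequencies. With the cart at rest at the origin, these define a quasi-periodic torus, with transverse coordinates $x_c$, $\dot x_c$ and $E_i-E_i^\star$.

Here $Q=[-t;1;-\beta_1;\dots;-\beta_d]$, where $\beta_i=\frac{d}{dt}\sin q_i$. The $\beta_i$ are nonzero and periodic, have zero mean, and have pairwise disjoint spectra. The pair is therefore controllable, and $B_\perp$ is again completable.

Thus one input stabilizes the torus despite matched disturbances, and any Hurwitz matrix of size $d+1$ can be taken as the exact sliding dynamics. This includes Liouville frequency vectors.

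## 7 Concluding Remarks and Future Directions

Under the stated assumptions, reducibility of the closed loop is a design choice, and so is the reduced matrix, subject only to condition (5) at equilibria. This extends Floquet-based sliding mode design to non-periodic invariant manifolds. Several questions remain.

*Size of the gains.* The results are existence statements. We have not estimated the gains, the condition number of $L$, or the region of attraction. Equation (3) is linear in $(L,KL)$, which may be useful for numerical design.

*The planar case.* A general criterion for $\nu=2$ is not given here. The proof of Proposition 1 suggests that it involves rotation numbers.

*Hybrid motions.* Motions with impacts are not covered.

## Appendix A: Supplementary Material

### A.1 On factorizations of bounded length

We use the following published result. An *addition operation* is multiplication by an elementary matrix $I+\alpha e_ie_j^{\mathsf T}$, where $i\ne j$ and $\alpha$ is a continuous function.

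**Vaserstein's theorem [13].** Let $\nu\ge3$, and let $X$ be a normal topological space of finite dimension. Every null-homotopic continuous map $X\to SL_\nu(\mathbb R)$ can be reduced to diagonal form by addition operations. Their number is bounded by a constant depending only on $\nu$ and $\dim X$.

We also need an elementary fact:

> (∗) If a $2\times2$ matrix has positive trace and positive determinant, then both factors of its polar decomposition $R_\vartheta P$ lie in $\mathcal P$.

Indeed, $\operatorname{tr}(R_\vartheta P)=\cos\vartheta\operatorname{tr}P$, so $\cos\vartheta>0$. The polar factors depend continuously on the matrix, and both equal $I$ when the matrix does.

**Lemma 4.** For $\nu\ne2$ there is an integer $N=N(n,\nu)$ with the following property. Let $S$ be a closed $(n-1)$-ball. Let $G:S\to GL_\nu(\mathbb R)$ be continuous, equal to $I$ on $\partial S$, and homotopic to the constant $I$ relative to $\partial S$. Then $G$ is a product of $N$ continuous maps $S\to\mathcal P$, each equal to $I$ on $\partial S$.

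*Proof.* We have $\det G>0$, which settles the case $\nu=1$.

Let $\nu\ge3$, and regard $G$ as a map on the sphere $S/\partial S$ with base point $o$. Apply Vaserstein's theorem to $(\det G)^{-1/\nu}G$. Diagonal matrices normalize the elementary ones, so
$$G=M_0M_1\cdots M_v,$$
where $M_0$ is diagonal, the other factors are elementary, and $v=v(n,\nu)$.

Put $c_{-1}=I$ and $c_j=M_0(o)\cdots M_j(o)$. Then $c_v=I$, so $G$ is the ordered product of the maps
$$c_{j-1}M_jc_j^{-1}=c_{j-1}\big[M_jM_j^{-1}(o)\big]c_{j-1}^{-1},\qquad j=0,\dots,v.$$
Each of them equals $I$ at $o$. The first is diagonal, with positive entries since the sphere is connected. Each of the others has the form $I+\alpha(x)w_1w_2^{\mathsf T}$ with constant vectors $w_1\perp w_2$. Such a matrix is the identity on $\{w_1,w_2\}^\perp$, and it has trace $2$ and determinant $1$ on the plane spanned by $w_1,w_2$. By (∗), it splits into two factors of the required kind. Hence $N=2v+1$ suffices. ∎

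### A.2 On constructing disjoint flow tubes

A *section* is a set $S=\phi_s(D)$, where $D$ is a closed round ball in an affine hyperplane, everywhere transversal to $f$. The interior and boundary of $S$ are the images of those of $D$ in the hyperplane. We call $S$ *$T$-free* if $(x,t)\mapsto\phi_tx$ is injective on $S\times[0,T]$. Its *tube* is then $\phi_{[0,T]}S$.

The next lemma is a version for flows of the topological towers of [15].

**Lemma 5.** There is a constant $c=c(n)$ with the following property. Let $T>0$, and let $\mathcal C\subset\mathcal M$ be compact, with no equilibria and no periodic points of period at most $cT$. Let $\mathcal V$ be a cover of $\mathcal M$ by open subsets of $\mathbb R^n$. Then there are finitely many $T$-free sections such that:

1. each section lies in a member of $\mathcal V$;
2. their tubes $\phi_{[0,T]}S$ are pairwise disjoint;
3. every orbit through $\mathcal C$ meets the interior of one of the sections.

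*Proof.* Put $q=(5n)^{n-1}$, $\ell=2qT$ and $c=4nq+1$, so that $cT=2n\ell+T$. Each point of $\mathcal C$ is the centre of a flat $cT$-free section. By compactness, there are finitely many of these, $D_1,\dots,D_r$, whose concentric balls $\frac12D_i$ of half the radius meet every orbit through $\mathcal C$.

We construct by induction on $i$ a finite family of $cT$-free sections with properties 1 and 2, whose interiors meet every orbit through $\mathcal M\cap\frac12D_j$ for $j\le i$. For $i=0$, take the empty family. Suppose the family has been constructed for $i-1$.

*General position.* The stated properties survive a small increase of the radii. We use this to ensure that no orbit meets the boundaries of $n$ different sections. Fix $n$ of them, slightly enlarged and open, say $S_1,\dots,S_n$. By transversality, the tuples $(x,t_2,\dots,t_n)$ with $x\in S_1$ and $\phi_{t_j}x\in S_j$ form a manifold of dimension $n-1$. The squared radial coordinates of the $n$ intersection points define a smooth map from this manifold to $\mathbb R^n$, and its image has measure zero. So almost every choice of radii works.

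*Free windows.* Let $E$ be the compact set of points in $\mathcal M\cap\frac12D_i$ whose orbits miss the interiors of all present sections. The orbit of $x\in E$ meets at most $n-1$ sections, and it meets each at most once during $[-T,2n\ell]$. Hence the times $t\in[0,2n\ell]$ at which $\phi_tx$ lies in a tube are covered by $n-1$ intervals of length $T$. Each such interval meets at most two of the $2n$ windows $[j\ell,(j+1)\ell]$, $0\le j<2n$. So there is a window during which $\phi_tx$ avoids all the tubes. The same window is free for all points near $x$.

*New sections.* By compactness, for small $h>0$ every ball of radius $2nh$ in the hyperplane of $D_i$ which meets $E$ has three properties. It lies in $D_i$, its points have a common free window, and each $\phi_t$ with $t\in[0,2n\ell]$ carries it into a member of $\mathcal V$.

Take all such balls centred on a cubic lattice of mesh $h$. Their interiors cover $E$. Colour them with $q$ colours, according to the lattice coordinates modulo $5n$. Balls of the same colour are then disjoint.

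For a ball $D$ of colour $k\in\{0,\dots,q-1\}$, choose a free window $j$ and add the section $\phi_{j\ell+2kT}(D)$. Its tube misses the old tubes. Two new tubes have either disjoint time intervals or disjoint balls, so they are disjoint because $D_i$ is $cT$-free. This completes the induction. ∎

### A.3 On concentrating a mismatch

Moving a perturbation into a small open set by conjugation is a familiar device for cocycles; compare [16]. The following version needs no smallness.

**Lemma 6.** Let $A_0$ and $F$ be continuous on $\mathcal M$, and let $\mathcal O\subset\mathbb R^n$ be open. Suppose every orbit through $\operatorname{supp}(F-A_0)$ meets $\mathcal O$. Then there is an $\tilde F\sim F$ with $\operatorname{supp}(\tilde F-A_0)\subset\mathcal O$.

*Proof.* Let $x_0\in\operatorname{supp}(F-A_0)\setminus\mathcal O$. Assume its orbit meets $\mathcal O$ in positive time; the other case follows by reversing time. Taking a small section $S$ slightly upstream of $x_0$, we find $0<a<b$ such that $S$ is $b$-free, $x_0$ is interior to $\phi_{[0,a]}S$, and $\phi_{[a,b]}S\subset\mathcal O$. Let $\chi$ be continuous, equal to $1$ near $x_0$, and supported in the interior of $\phi_{[0,a]}S$.

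Put $F'=F-\chi(F-A_0)$. Choose a smooth $\rho:[0,b]\to[0,b]$ with $\rho(t)=t$ on $[0,a]$ and $\rho=0$ near $b$. Define
$$L(\phi_tx):=\Psi_{F'}(x,\rho(t))\,\Psi_F^{-1}(x,\rho(t)),\qquad x\in S\cap\mathcal M,\quad t\in[0,b].$$
This equals $I$ near the boundary of the tube, so it extends by $I$ to an FL transformation.

The function $F'':=\dot LL^{-1}+LFL^{-1}$ satisfies $F''\sim F$, and it equals $F'$ outside $\phi_{[a,b]}S$. Thus, outside $\mathcal O$, the support of the mismatch has not grown, and it has lost the interior of $\{\chi=1\}$.

Finitely many such interiors cover the compact set $\operatorname{supp}(F-A_0)\setminus\mathcal O$. Repeating the operation for each of them proves the lemma. ∎

## Appendix B: Proofs of Statements

### B.1 Proof of Lemma 2

Let $(A,B)$ be $\tau$-controllable. The minimum-energy control which steers $I$ to zero, and its trajectory, are
$$u_0(x,s):=-Q^{\mathsf T}(x,s)\Gamma^{-1}(x,\tau),\qquad y_0(x,s):=\Psi_A(x,s)\big[I-\Gamma(x,s)\Gamma^{-1}(x,\tau)\big].$$
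They satisfy $\partial_sy_0=A(\phi_sx)y_0+B(\phi_sx)u_0$, with $y_0(x,0)=I$ and $y_0(x,\tau)=0$. Define
$$[X;U](x):=\int_0^\tau[y_0;u_0](\phi_{-s}x,s)\,H(\phi_{-s}x)\,\Psi_F^{-1}(\phi_{-s}x,s)\,ds .$$
Then
$$X(\phi_tx)=\int_{t-\tau}^ty_0(\phi_sx,t-s)\,H(\phi_sx)\,\Psi_F^{-1}(\phi_sx,t-s)\,ds .$$
Differentiate with respect to $t$. The upper limit contributes $H$, the lower limit contributes zero, and the integrand contributes $AX+BU-XF$. This gives the equation in (4). The bound and the regularity follow from the formula, since the interval of integration is compact and $\Gamma(\cdot,\tau)$ is nonsingular on, and hence near, $\mathcal M$. ∎

### B.2 Proof of Lemma 3

(a) Apply Lemma 2 with $F'$ in place of $F$, and with $H=L(F-F')$. Then $L'=L+X$ satisfies
$$\dot L'=AL'-L'F'+B(KL+U).$$
If $\|F'-F\|_\infty$ is small, then $L'$ is nonsingular, and we take $K'=(KL+U)(L')^{-1}$.

(b) For $h>0$, choose polynomial matrices $P_h$ and $U_h$ with $\|P_h-L\|_\infty\le h^2$ and $\|U_h-KL\|_\infty\le h$. Put $L_h=h^{-1}\int_0^hP_h\circ\phi_s\,ds$. As $h\to0$, we have $L_h\to L$ and
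$$\dot L_h=h^{-1}(P_h\circ\phi_h-P_h)\to\dot L,$$
both uniformly on $\mathcal M$. Hence $H=AL_h-L_hF+BU_h-\dot L_h$ is smooth (resp. analytic) and tends to zero.

With $X,U$ from Lemma 2, the function $L'=L_h+X$ satisfies $\dot L'=AL'-L'F+B(U_h+U)$. It is nonsingular for small $h$, and we take $K'=(U_h+U)(L')^{-1}$.

For the converse, suppose $(A,B)$ is not controllable. By compactness, there are $x\in\mathcal M$ and $w\ne0$ with $w^{\mathsf T}Q(x,t)=0$ for all $t\ge0$. Then $w^{\mathsf T}\Psi_A^{-1}(x,t)\Psi_{A+BK}(x,t)=w^{\mathsf T}$ for every $K$. If $\lambda I$ is assignable, this gives
$$w^{\mathsf T}\Psi_A^{-1}(x,t)=e^{-\lambda t}\,w^{\mathsf T}L(x)L^{-1}(\phi_tx).$$
The exponential growth rate of the left-hand side therefore determines $\lambda$ uniquely. ∎

### B.3 Proof of Theorem 1

Condition (5) is necessary, because $\dot L=0$ on $Z$ and $\det L$ has constant sign on the connected set $\mathcal M$. The regularity statement follows from Lemma 3(b). It remains to prove sufficiency.

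*Step 0: The equilibria.* The matrices $L_z$ lie in one path component of $GL_\nu(\mathbb R)$. So there is a smooth, nonsingular $L_0$ on $\mathbb R^n$ with $L_0(z)=L_z$ for all $z\in Z$. Replace $F$ by $\dot L_0L_0^{-1}+L_0FL_0^{-1}$, and replace $A$ by $A+BK$ for a continuous $K$ with $K(z)=K_z$. Now $F=A$ on $Z$.

Let $0\le\chi\le1$ be continuous and equal to $1$ near $Z$. If its support is close enough to $Z$, then $A+\chi(F-A)$ is uniformly close to $A$, and hence assignable by Lemma 3(a). By Remark 1, we may therefore assume that $F=A$ in a neighbourhood of $Z$ in $\mathcal M$. Extend $A$ and $B$ continuously to $\mathbb R^n$.

*Step 1: Preparation.* Take $N$ from Lemma 4 and $c$ from Lemma 5. Neither depends on $\tau$. By [17], every nonconstant periodic orbit has period at least $2\pi/\operatorname{Lip}(f)$. So A2 provides a $\tau$ such that $(A,B)$ is $\tau$-controllable and, with $T=2N\tau$, the set $\mathcal M$ contains no nonconstant periodic orbit of period at most $cT$.

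Let $\mathcal C$ be the complement in $\mathcal M$ of an open neighbourhood of $Z$ as in A1. Apply Lemma 5, with $\mathcal V$ consisting of the interiors of the neighbourhoods from Lemma 1. Let $\mathcal O$ be the union of the interiors of the resulting tubes. Every orbit in $\mathcal M\setminus Z$ meets $\mathcal C$, and therefore meets $\mathcal O$.

Each section $S$ comes with a gain $\kappa_0$ from Lemma 1. On its tube, set $K_0(\phi_tx)=\kappa_0(x,t)$. The tubes are compact and disjoint, and they contain no equilibria. Hence $K_0$ extends to a continuous function on $\mathbb R^n$ which vanishes near $Z$. Put $A_0=A+BK_0$.

*Step 2: Concentration.* The support of $F-A_0$ in $\mathcal M$ misses $Z$. By Lemma 6, there is an $\tilde F\sim F$ with $\operatorname{supp}(\tilde F-A_0)\subset\mathcal O$. Extend $\tilde F$ continuously to $\mathbb R^n$, keeping the support of $\tilde F-A_0$ in $\mathcal O$.

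*Step 3: Correction.* On each section $S$, define
$$G(x):=\Psi_{A_0}^{-1}(x,T)\,\Psi_{\tilde F}(x,T). \tag{7}$$
Then $G=I$ on $\partial S$. Replacing $\tilde F$ by $A_0+s(\tilde F-A_0)$, $s\in[0,1]$, gives a homotopy to $I$ relative to $\partial S$. By Lemma 4, $G$ is a product of $N$ maps into $\mathcal P$, all equal to $I$ on $\partial S$.

Lemma 1 now provides a gain $\kappa$ with $\Psi^\kappa(x,T)=\Psi_{\tilde F}(x,T)$, and it agrees with $\kappa_0$ on the boundary of $S\times[0,T]$. Define $K(\phi_tx)=\kappa(x,t)$ on each tube, and $K=K_0$ elsewhere. Then $K$ is continuous, and $A+BK=\tilde F$ outside $\mathcal O$.

On each tube, put
$$L(\phi_tx):=\Psi_{A+BK}(x,t)\,\Psi_{\tilde F}^{-1}(x,t).$$
This equals $I$ for $t=0$, for $t=T$, and for $x\in\partial S$. It therefore extends continuously by $I$.

Along any orbit, $\dot L=(A+BK)L-L\tilde F$ holds during each passage through a tube. Between passages, both sides vanish. The passages are locally finite in time and the right-hand side is continuous, so the equation holds everywhere. Hence $A+BK\sim\tilde F\sim F$. ∎

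### B.4 Proof of Theorem 2

Necessity and regularity follow from Lemma 3. By Theorem 1, we need only treat $\nu=2$.

*Periodic orbit.* Let $T$ be the period and $x_0$ a point of the orbit. Apply Lemma 1 with $N=4$, $\tau=T/8$ and $S=\{x_0\}$. Every $2\times2$ matrix of positive determinant is the product of a positive definite matrix and three rotations through angles of modulus at most $\pi/3$. Hence there is a gain $\kappa$ with $\Psi^\kappa(x_0,T)=e^{FT}$. The functions $\kappa(x_0,t)$ and $L(t)=\Psi^\kappa(x_0,t)e^{-Ft}$ extend periodically and solve (3).

*Quasi-periodic torus.* We first show that, for each real $\lambda$, the function $\lambda I+\beta J$ is assignable for some continuous scalar function $\beta$.

Carry out Steps 1 and 2 of Appendix B.3 with $N=2$ and $F=\lambda I$. These steps do not use $\nu\ne2$. They give $\tilde F=\lambda I+\dot MM^{-1}$ on $\mathcal M$, for some FL transformation $M$.

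On $S\cap\mathcal M$, take the polar decomposition $M^{-1}GM=PR_\vartheta$, with $G$ as in (7). Lifting the homotopy described after (7), we can choose $\vartheta$ real valued, continuous, and zero on $\partial S\cap\mathcal M$. Let $\delta$ be continuous, with unit integral and support in $(0,T)$. Set $\beta(\phi_tx)=-\vartheta(x)\delta(t)$ on each tube, and $\beta=0$ elsewhere.

The function $\tilde F+\beta MJM^{-1}$ is equivalent to $\lambda I+\beta J$ through $M$, and it equals $A_0$ outside $\mathcal O$. Its mismatch (7) is
$$G\,MR_{-\vartheta}M^{-1}=MPM^{-1}.$$
This matrix has positive trace and determinant, and it equals $I$ on $\partial S\cap\mathcal M$. Step 3 therefore applies on $S\cap\mathcal M$, with (∗) in place of Lemma 4. So $\lambda I+\beta J$ is assignable.

It remains to treat the three real normal forms of $F$.

(i) *$F=\lambda I+\alpha J$ with $\alpha\in\mathbb R$.* Consider the functions $\alpha+l\cdot\omega+\dot h$, where $l\in\mathbb Z^d$ and $h$ is a trigonometric polynomial. They are uniformly dense among continuous functions, since the numbers $l\cdot\omega$ are dense in $\mathbb R$ and every trigonometric polynomial of zero mean has the form $\dot h$. By Lemma 3(a), some $\lambda I+(\alpha+l\cdot\omega+\dot h)J$ is assignable. The transformation $L=R_{l\cdot\theta+h(\theta)}$ reduces it to $F$.

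(ii) *$F$ is a Jordan block with eigenvalue $\lambda$.* Then $F$ is similar to matrices arbitrarily close to $\lambda I$. Apply (i) and Lemma 3(a).

(iii) *$F=\operatorname{diag}(\lambda_1,\lambda_2)$ with $\lambda_1>\lambda_2$.* By (i) and Remark 1, we may assume $A=\lambda_1I$. The equation for $y_2$ is then a controllable scalar system. By Theorem 1 with $\nu=1$, a feedback from $y_2$ and a rescaling of $y_2$ give the closed-loop matrix $\left[\begin{smallmatrix}\lambda_1&\gamma\\0&\lambda_2\end{smallmatrix}\right]$ for some continuous $\gamma$. The function
$$h=-\int_0^\infty e^{-(\lambda_1-\lambda_2)t}\,\gamma\circ\phi_t\,dt$$
satisfies $\dot h=(\lambda_1-\lambda_2)h+\gamma$. Hence $L=\left[\begin{smallmatrix}1&h\\0&1\end{smallmatrix}\right]$ completes the reduction. ∎

### B.5 Proof of Proposition 1

There are no equilibria, so A1 holds. With $\alpha=2\cos2\psi$, we have
$$Q(t)=e^{i\theta(0)}e^{i(1-\alpha)t}\cos\psi+e^{-i\alpha t}\sin\psi .$$
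If $Q$ stayed in a real line through the origin, its coefficients at opposite frequencies would have equal moduli. If $\sin\psi=0$ or $\cos\psi=0$, there is a single frequency, equal to $-1$ or $2$, so this is impossible. Otherwise we would need both $1-\alpha=\alpha$ and $|\cos\psi|=|\sin\psi|$, but the latter gives $\alpha=0$. The pair is thus controllable, and A2 holds by analyticity.

Take any continuous $K$ and any nonzero closed-loop solution with $\theta(0)=0$.

- On $\psi=0$, whenever $\arg y-t\in\pi\mathbb Z$, the input term is parallel to $y$, and so $\frac{d}{dt}(\arg y-t)=1$. Hence $\arg y-t$ is bounded below for $t\ge0$.
- On $\psi=\pi/2$, whenever $\arg y\in\pi\mathbb Z$, we have $\frac{d}{dt}\arg y=-2$. Hence $\arg y$ is bounded above for $t\ge0$.

Suppose (3) held with a constant $F$. For $w\ne0$, the functions $y_\psi(t)=L(t,\psi)e^{Ft}w$ would be nonzero solutions. Choose their arguments continuously in $(t,\psi)$. The difference $\arg y_0(t)-\arg y_{\pi/2}(t)$ is then a continuous function of $t$ modulo $2\pi$ and of the direction of $e^{Ft}w$. It is therefore bounded. But the two estimates above show that it tends to infinity. ∎

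### B.6 Proof of Theorem 3

We combine Theorems 1 and 2 with the regular form of sliding mode control [18] and Sternberg's method for contractions [19]. A function is called *flat* if all its derivatives, including the function itself, vanish at $z=0$.

*Step 1: The linear part.* In case (a), Theorems 1 and 2 and Remark 2 give smooth $K$ and $L$ which assign $F$ to $(A_\perp,B_\perp)$. Put $\pi_1=L$ and $c_1=KL$. Then
$$\dot\pi_1=A_\perp\pi_1-\pi_1F+B_\perp c_1. \tag{8}$$

In case (b), the completion of $B_\perp$ can be taken smooth by approximation. After multiplying $x_\perp$ by its inverse, we have $B_\perp=[0;I]$. Partition $A_\perp$ accordingly into blocks $A_{ij}$. The pair $(A_{11},A_{12})$ is $\tau$-controllable whenever $(A_\perp,B_\perp)$ is, because the last $m$ components of any trajectory act as an input steering the first $\nu-m$. So there are smooth $K$ and $L$ which assign $F$ to $(A_{11},A_{12})$. Put $\pi_1=[L;KL]$. The first block row of (8) then holds, and the second defines $c_1$.

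*Step 2: Higher orders.* Let $z$ be a vector of the same dimension as $F$. We seek smooth $\pi(\theta,z)$ and $c(\theta,z)$ such that
$$\varepsilon:=\partial_\theta\pi\;a(\theta,\pi,c)+\partial_z\pi\,Fz-b(\theta,\pi,c)$$
is flat. Let $z^{[j]}$ be the vector of monomials of degree $j$, and define $F_{[j]}$ by $\partial_zz^{[j]}Fz=F_{[j]}z^{[j]}$. Substitute the formal series
$$\pi=\sum_{j\ge1}\pi_j(\theta)z^{[j]},\qquad c=\sum_{j\ge1}c_j(\theta)z^{[j]} .$$
The terms of degree one in $\varepsilon$ vanish by (8). Those of degree $j\ge2$ vanish if
$$\dot\pi_j=A_\perp\pi_j-\pi_jF_{[j]}+B_\perp c_j+H_j,$$
where $H_j$ is smooth and is determined by the coefficients of lower degree. Lemma 2 solves these equations successively, with smooth solutions. Borel's lemma then gives smooth functions $\pi$ and $c$ with these Taylor series.

*Step 3: The sliding manifold.* Define coordinates $(\theta,z,\sigma)$ near $\mathcal M$ by
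$$x_\perp=\pi(\theta,z)+[0;\sigma].$$
This is possible because $L$ is nonsingular. In case (a), $\sigma$ is absent and $\Sigma$ denotes a whole neighbourhood of $\mathcal M$.

On $\Sigma$, the unperturbed system with input $u=c$ satisfies
$$\partial_z\pi\,(\dot z-Fz)+[0;\dot\sigma]=-\varepsilon .$$
So $\dot z-Fz$ and $\dot\sigma$ are flat. In case (a), take $k=c$. In case (b), we have $\Lambda=[-K,\ I]B_\perp=I$ on $\mathcal M$, so (6) is well defined nearby. Moreover, $k-c=-\Lambda^{-1}D\sigma\,(f+gc)$ is flat on $\Sigma$.

In both cases, $f+gk$ is tangent to $\Sigma$, and its flow $\psi_t$ on $\Sigma$ satisfies
$$\dot z=Fz+\rho(\theta,z),\qquad \rho\ \text{flat}.$$

*Step 4: Removing the flat term.* Since $F$ is Hurwitz, a small sublevel set of a quadratic Lyapunov function in $z$ is compact and forward invariant in $\Sigma$. On this set, $\|z(t)\|\le Ce^{-\gamma t}\|z(0)\|$ for some $\gamma>0$. Define
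$$\zeta:=z+\int_0^\infty e^{-Ft}\,\rho\circ\psi_t\,dt=\lim_{t\to\infty}e^{-Ft}z(t).$$
The derivatives of $\psi_t$ up to any fixed order $j$ grow at most exponentially in $t$. The derivatives of $\rho$ are $O(\|z\|^i)$ for every $i$. Hence the derivatives of the integrand up to order $j$ are bounded by
$$C_{ij}\,e^{(\gamma_j-i\gamma)t}\,\|z\|^i,$$
where $\gamma_j$ does not depend on $i$. Taking $i$ large shows that $\zeta$ is smooth and that $\zeta-z$ is flat.

The limit formula gives $\zeta\circ\psi_t=e^{Ft}\zeta$. This proves (a). In case (b), extend $\zeta$ so that it does not depend on $\sigma$. Then $[\zeta;\sigma]$ are transverse coordinates.

*Step 5: Reaching.* Under (6), outside $\Sigma$,
$$\dot\sigma=-\lambda\sigma-\mu\frac{\sigma}{\|\sigma\|}+\Lambda\Delta .$$
Put $\mu_0=(\mu-\Delta_M)/2$. In a small tubular neighbourhood of $\mathcal M$ we have $\|\Lambda\|\Delta_M\le\mu-\mu_0$, so $\frac{d}{dt}\|\sigma\|\le-\mu_0$ while $\sigma\ne0$.

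Velocities are bounded in this neighbourhood. During a time $\|\sigma(0)\|/\mu_0$, the state therefore moves by at most a constant times $\|\sigma(0)\|$. A solution which starts close enough to $\mathcal M$ thus reaches $\Sigma$ within this time, before it can leave the neighbourhood. By the same inequality, it cannot leave $\Sigma$ while it remains in the neighbourhood.

On $\Sigma$, its velocity is almost everywhere tangent to $\Sigma$ and lies in $f+\operatorname{im}g$. As $\Lambda$ is nonsingular, the velocity equals $f+gk$. By Step 4, the solution stays near $\mathcal M$ and satisfies $\dot\zeta=F\zeta$. Combining the two phases gives
$$\operatorname{dist}(x(t),\mathcal M)\le C'e^{-\gamma t}\operatorname{dist}(x(0),\mathcal M),$$
with $C'$ independent of $\Delta$. ∎
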